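# Time–Memory Trade-offs for Solving Markov Decision Processes by Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite horizon Markov decision process (MDP) with $S$ reachable states can be solved from a simulator by backward induction, which is fast but keeps a table of size $S$. It can also be solved by recursive sampling, which keeps only a stack but takes time exponential in the horizon $H$. We prove, with no complexity assumption, that no algorithm has both advantages. With two actions and $S^{1-\delta}$ bits of memory, every algorithm needs $S^{\Omega(\delta\log(H/\log S))}$ simulator calls. For deterministic systems we find the trade-off between calls, memory and horizon up to a constant in the exponent. For long horizons, polynomially many calls suffice exactly when the memory is at least $S/2^{O(\sqrt{\log S})}$. For stochastic systems, and algorithms that recognize states by comparing them with stored ones, the cost is exponential: a table holding a $1/\mathrm{poly}(H)$ fraction of all states can still leave $2^{H-3}$ calls necessary.

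**Keywords:** sampling, Markov decision process, curse of dimensionality, time–memory trade-off

## 1 Introduction

The adaptive multi-stage sampling (AMS) algorithm of Chang, Fu, and Marcus (2002) estimates the optimal value of an MDP without building a table over the state space. Comparing it with backward induction, its authors note that the price is exponential rather than linear dependence on the horizon. We ask whether giving up the table really forces such a price.

The lower bound of Kearns, Mansour, and Ng (2002) does not answer this question. It uses a tree with exponentially many reachable states, on which backward induction is just as slow. In inventory and queueing models, by contrast, trajectories merge. Recursive sampling is then slow only because it solves the same subproblems repeatedly. One might hope to remove the repetition with a small cache, a compressed record of visited states, or a learned model.

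We show that this is impossible in general. Let $S$ be the number of reachable states, $K$ the number of actions, and $B$ the memory in bits.

1. **Arbitrary algorithms.** Put $\rho=S/B$ and $\lambda=\min\{\rho,H/\log_K\rho\}$. In the range given in Theorem 3.2, the number of calls needed for deterministic MDPs is
$$S\,\rho^{\Theta(\log\lambda)}.$$
The lower bound applies to general MDPs as well. It survives unlimited precomputation on the dynamics, provided the result fits in $B$ bits.

2. **Sampling with a table.** Suppose that an algorithm stores $b$ states, compares them for equality, and has unlimited memory for everything else. There are stochastic MDPs with only $O(bH^{12})$ states on which it needs $2^{H-3}$ calls (Theorem 4.1).

The first lower bound hides each useful transition among decoys that are shared by many states. A large table reveals the sharing. Without one, the decoys must be explored again and again, and this waste multiplies each time the horizon doubles. The second lower bound uses random transitions to make whatever was learned about a state useless once that state is discarded.

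Section 2 gives the model and an algorithm for deterministic systems. Section 3 proves the matching lower bound, and Section 4 treats stochastic transitions. Section 5 discusses earlier work and what remains open.

## 2 Sampling with Bounded Memory

### 2.1 Background

Consider an undiscounted MDP $(X,A,P,R)$ with horizon $H$, initial state $x_0$, and $K=|A|\ge2$ actions. Rewards are nonnegative and sum to at most 1 along every trajectory. The optimal value is $V_0^*(x_0)$.

The *reachable size* is the number of pairs $(t,x)$, $0\le t<H$, such that some policy visits $x$ at stage $t$ with positive probability. We write $S$ for an upper bound on it. The symbol $\bot$ denotes an absorbing state with zero reward, $[n]=\{1,\dots,n\}$, and logarithms are to base 2 unless marked otherwise.

A *call* at any pair $(x,a)$, reachable or not, returns $R(x,a)$ and an independent sample from $P(x,a)$. An algorithm with $B$ bits and $T$ calls has memory $\sigma_t\in\{0,1\}^B$ after call $t$. It may also read a random string $\omega$ at no charge. It operates as follows:

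- Call $t+1$ is an arbitrary function of $(t,\sigma_t,\omega)$.
- The new memory $\sigma_{t+1}$ is an arbitrary function of these and the answer.
- The output is a function of $(\sigma_T,\omega)$.

Computation between calls is free, and nothing is assumed about what the memory represents. The algorithm *solves* an MDP if its output is within $1/4$ of $V_0^*(x_0)$ with probability at least $2/3$.

Two reference points are useful. With $N$ samples per sampled state, AMS stores $H$ states and $O(HK)$ numbers, and makes $O((KN)^H)$ calls. Alternatively, one can store every state encountered, sample each of its actions $N=O(H^2\log(SK))$ times, and apply backward induction. By Hoeffding's inequality and a union bound, this solves the MDP with $SKN$ calls.

### 2.2 Algorithm description

For deterministic MDPs, one can interpolate between these two methods by adapting the graph algorithms of Savitch (1970) and Barnes, Buss, Ruzzo, and Schieber (1998). Assume that states are $d$-bit strings, rewards are multiples of $2^{-d}$, and $S,K\le2^d$.

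Fix integers $1\le b\le S$ and $\ell\ge1$. A *batch* is a set of at most $b$ states of one stage, each labeled with an accumulated reward.

> **Batched Sweep (BS)**
>
> - **Input:** a batch $U$ and a length $h\ge1$. **Output:** a stream of labeled states.
> - **Initialization:** If $h\le\ell$, try all action sequences of length $h$ from $U$, depth first. Emit each final state with its accumulated reward, and go to **Exit**. Otherwise, place a cursor below all states in lexicographic order.
> - **Loop:**
>   - Run BS$(U,\lceil h/2\rceil)$. From its stream keep the $b$ smallest distinct states above the cursor, each with its largest label. Call this batch $U'$.
>   - Run BS$(U',\lfloor h/2\rfloor)$ and emit its stream.
>   - Move the cursor to the largest state of $U'$. Repeat if the first stream contained a larger state.
> - **Exit:** End the stream.

Figure 1: The batched sweep algorithm

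**Proposition 2.1** *Let $Q=\lceil S/b\rceil$, and let $\kappa\ge0$ be the least integer with $2^\kappa\ell\ge\min\{H,Q\}$. The optimal value of a deterministic MDP can be computed with $O(d(b\log(2Q)+\ell))$ bits and at most $3SK^\ell(2Q)^\kappa$ calls.*

**Proof of Proposition 2.1:**

By induction on $h$, BS emits exactly the states reachable from $U$ in $h$ steps, and the largest label of each is its best accumulated reward. The loop runs at most $Q$ times. A sweep of length at most $2^\kappa\ell$ therefore uses at most $2bK^\ell(2Q)^\kappa$ calls. It stores $O(\kappa+1)$ batches and a stack of depth $\ell$.

Call a stage *narrow* if it has at most $b$ reachable states. For $t=1,\dots,H$, sweep to stage $t$ from the latest narrow stage, which is kept as a batch. Replace that batch if stage $t$ turns out to be narrow. At $t=H$, output the largest label.

At most $Q-1$ stages before $H$ are not narrow. So every sweep has length at most $\min\{H,Q\}$, and at most $Q-1$ sweeps have length greater than 1. The sweeps of length 1 cost at most $SK$ in total. The bound follows from $(Q-1)b\le S$. ∎

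## 3 Lower Bound Analysis

We first prove a bound with explicit parameters, and then show that it matches Proposition 2.1.

**Theorem 3.1** *Let $k,\ell,B$ be positive integers with $r=K^\ell\ge64$. Put*
$$W=16r^2B,\qquad T_0=W\lfloor r/32\rfloor^k .$$
*Assume that $B\ge\log(W(r+1)^k)$ and $H\ge\lceil\log_KW\rceil+2^k\ell$. There is a distribution over deterministic MDPs on a fixed state space, with $|X|\le2W(r+1)^{k+1}$, having the following properties.*

*(a) The reachable size is at most $4^{k+1}Wr/K+H$. Exactly one state pays a reward, and $V_0^*(x_0)=1$.*

*(b) An algorithm with $B$ bits and $T$ calls makes a call at that state with probability at most $T/T_0+r^{-2}$. This holds even if its initial memory is an arbitrary function of $P$.*

*Consequently, solving both these MDPs and their zero-reward versions with $B$ bits takes more than $T_0/4$ calls.*

**Proof of Theorem 3.1:**

We build an MDP with $r$ actions and convert it to $K$ actions afterwards.

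*Corridors.* A corridor of level $j$ and width $L\ge W$ has $2^j$ layers of states. Its first layer consists of $L$ numbered *entrances*, and its last layer contains $L$ numbered *exits*. A corridor of level 0 is a single layer of $L$ states, in which entrance $i$ is also exit $i$.

A corridor of level $j+1$ and width $L$ consists of a *front*, of level $j$ and width $L$, followed by a *back*, of level $j$ and width $rL$. They are joined by a *junction*, made of the following independent uniform choices:

- a tuple of distinct numbers $g_1,\dots,g_L,e_1,\dots,e_W\in[rL]$;
- positions $s_i\in[r]$ and indices $z_{i,a}\in[W]$, for $i\in[L]$ and $a\in[r]$.

The $g_i$ are called *real* and the $e_w$ *decoys*. *List $i$* is the sequence
$$y_{i,a}=\begin{cases}g_i,&a=s_i,\\ e_{z_{i,a}},&a\ne s_i,\end{cases}\qquad a\in[r].$$

Action $a$ at exit $i$ of the front leads to entrance $y_{i,a}$ of the back. The other states in the last layer of the front lead to $\bot$. The new corridor has the entrances of its front, and its exit $i$ is exit $g_i$ of the back.

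All junctions are independent. The states and entrances are fixed, while the transitions and exits are random. Three facts follow by induction on $j$:

- The corridor has $L(r+1)^j$ states.
- Entrance $i$ reaches exit $i$ and no other exit.
- If $n$ entrances are reachable, each layer has at most $n+jW$ reachable states, because the back has at most $n+W$ reachable entrances.

*The MDP.* Take a corridor of level $k$ and width $W$, and send its last layer to $\bot$. Join $x_0$ to all its entrances by a $K$-ary tree of depth $\lceil\log_KW\rceil$, which has at most $2W$ internal nodes.

Spell each of the $r$ actions as a word of length $\ell$ over $A$. This replaces a corridor state $x$ by at most $2r/K$ states $(x,\alpha)$, where $\alpha$ is the prefix entered so far. A call at any of them is called a *visit* to $x$.

Finally, choose an exit $x^*$ of the whole corridor uniformly, and pay reward 1 at $(x^*,\emptyset)$. The three facts give the bound on $|X|$ and part (a), since $2W+2^k(k+1)W\cdot2r/K\le4^{k+1}Wr/K$.

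*One junction.* Put
$$m=8B,\qquad u=\lfloor r/32\rfloor,\qquad q=um,$$
so that $qr\le W/64$. Consider a player with unlimited memory who faces a single junction. The player may *open* a list and see all its entries. The player may also *test* a number $y\in[rL]$, learning whether it is real and, if so, which $g_i$ it is.

**Lemma 3.1** *Suppose a deterministic player opens at most $q$ lists and makes at most $q$ tests. The probability that $m$ distinct real numbers are tested is at most $2^{-m/2}$.*

**Proof of Lemma 3.1:**

We may assume that no query is repeated and that exactly $q$ lists are opened by the end. We use the standard bound $\Pr\{Z\ge t\}\le(e\mu/t)^t$, $t\ge\mu$, for a count $Z$ dominated by a binomial variable with mean at most $\mu$.

At any moment, call an entry of an opened list a *candidate* if its number is untested and occurs exactly once in the opened lists. A test is *informed* if it tests a candidate in a list with fewer than $r/2$ candidates. Otherwise it is *blind*.

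We claim that, given the past, a blind test of $y$ succeeds with probability at most $2/r$. There are three cases.

- If $y$ occurs more than once in the opened lists, it is a decoy.
- Suppose $y$ does not occur in them. The numbers that are neither listed nor tested are exchangeable given the past. There are at least $rL-q(r+1)\ge(r-1)L$ of them, and at most $L$ are real.
- Suppose $y$ is a candidate in list $i$. It is real only if its position is $s_i$. Let $a,a'$ be two candidate positions in that list. Given an outcome with $s_i=a$, put $w=z_{i,a'}$. Exchange the values of $g_i$ and $e_w$, exchange $z_{i,a}$ and $z_{i,a'}$, and set $s_i=a'$. This changes no opened list and no earlier test result, and it is a bijection between equally likely outcomes. Hence all candidates in the list are equally likely to be real, and there are at least $r/2$ of them.

This proves the claim. Since $2q/r\le m/16$,
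$$\Pr\{\text{at least }m/2\text{ blind tests succeed}\}\le(e/8)^{m/2}.\tag{1}$$

Each list accounts for at most one successful informed test. Such a list still has fewer than $r/2$ candidates at the end. So either more than $r/4$ of its entries are unrepeated and tested, or more than $r/4$ are repeated among the opened lists. At most $4q/r\le m/8$ lists are of the first kind. Call lists of the second kind *crowded*.

Taken in order of opening, the decoy indices of the $q$ lists are independent and uniform on $[W]$. Indeed, the variables $(s_i,z_{i,\cdot})$ affect no answer until list $i$ is opened.

Fix $m/4$ of the $q$ places in this order, and expose the indices of those lists after all the others. Each index repeats an earlier one with conditional probability at most $qr/W\le1/64$. If all these lists are crowded, more than $mr/16$ of their entries are repeated. At least half of those entries repeat an earlier index, because these lists were exposed last. This requires $mr/32$ successes in at most $mr/4$ trials. There are at most $2^q\le2^{mr/32}$ choices of places, so
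$$\Pr\{\text{at least }m/4\text{ lists are crowded}\}\le2^{mr/32}(e/8)^{mr/32}\le2^{-m}.\tag{2}$$

Outside the events in (1) and (2), fewer than $m/2+m/8+m/4<m$ tests succeed. Since $m\ge8$, the two bounds sum to at most $2^{-m/2}$. This proves Lemma 3.1. ∎

We now combine the junctions. We may assume $T\le T_0$. Fix $\omega$, and run the algorithm on the zero-reward MDP.

Take one of the $2^k-1$ corridors $C$ of positive level in the construction, a time $t<T$, and a string $\sigma\in\{0,1\}^B$. Start the algorithm at time $t$ with memory $\sigma$. Call $(C,t,\sigma)$ *bad* if this run at some moment has visited $m$ distinct exits of $C$, but at most $q$ distinct exits of its front and at most $q$ of its back.

Condition on all junctions except that of $C$. The exits of the front and back are then fixed states, and the junction of $C$ affects the transitions only at those states. The player of Lemma 3.1 can therefore simulate the run:

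- A visit to exit $i$ of the front is answered by opening list $i$.
- A visit to exit $y$ of the back is answered by testing $y$. If $y=g_i$, the state is exit $i$ of $C$, whose transitions are determined by the other junctions. Otherwise it leads to $\bot$.

So each triple is bad with probability at most $2^{-m/2}=2^{-4B}$. There are at most $2^kT_02^B\le2^{2B}$ triples. Except with probability $2^{-2B}\le1/(2r^2)$, none is bad.

Suppose that none is bad. We show by induction on $j$ that in the actual run, whatever its initial memory,
$$\text{any }mu^j\text{ or fewer consecutive calls visit at most }m\text{ exits of a given level-}j\text{ corridor.}\tag{3}$$

This is immediate for $j=0$. For level $j+1$, divide the calls into at most $u$ segments of length at most $mu^j$. By induction, together they visit at most $um=q$ exits of the front and at most $q$ exits of the back. The triple describing the start of these calls is not bad, which gives (3).

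Applying (3) with $j=k$, the run visits at most $T/u^k+m$ of the $W$ final exits. The choice of $x^*$ among them is independent of this run. The runs with and without the reward agree until the first call at the rewarding state. The probability of such a call is therefore at most
$$\frac{T}{Wu^k}+\frac mW+\frac1{2r^2}=\frac T{T_0}+\frac1{r^2}.$$

This proves (b). Solving both versions requires this probability to be at least $1/3$, which completes the proof of Theorem 3.1. ∎

We next choose the parameters to obtain the trade-off.

**Theorem 3.2** *There are absolute constants $c,C,\lambda_0>0$ for which the following holds. Suppose that*
$$d\ge\log^2S,\qquad d^2\le B\le\frac{S}{(dK)^6},\qquad2\log_KS\le H\le\frac S2 .$$
*Put $\rho=S/B$ and $\lambda=\min\{\rho,H/\log_K\rho\}$, and assume $\lambda\ge\lambda_0$. Let $T^*$ be the least number of calls with which a $B$-bit algorithm solves all deterministic MDPs with $d$-bit states and rewards, $K$ actions, horizon $H$, and reachable size at most $S$. Then*
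$$S\rho^{\,c\log\lambda}\le T^*\le S\rho^{\,C\log\lambda}.$$

**Proof of Theorem 3.2:**

Taking $\lambda_0$ large makes $\rho$, $S$ and $d$ large.

For the lower bound, take $\ell=\lfloor\frac16\log_K\rho\rfloor\ge1$ and $k=\lfloor\frac18\log\lambda\rfloor$ in Theorem 3.1. Then $\rho^{1/12}\le r\le\rho^{1/6}$. We check the requirements:

- Since $KW\le16\rho^{1/2}B\le S$, we have $\lceil\log_KW\rceil\le H/2$. Also $2^k\ell\le H/6$.
- The reachable size is at most $32\rho^{3/4}B+H\le S$.
- We have $\log(2W(r+1)^{k+1})\le\log^2S\le d\le B$. Unused $d$-bit strings are sent to $\bot$.

Since $\lfloor r/32\rfloor\ge\rho^{1/13}$, we obtain $T^*>T_0/4\ge S\rho^{k/13-1}$.

For the upper bound, take $b=\lfloor B/d^2\rfloor$ and $\ell=\lfloor\log_K\rho\rfloor$ in Proposition 2.1. The memory is $O(db\log S)=O(B/\sqrt d)$, which is at most $B$. Moreover, $Q\le\rho^2$, $K^\ell\le\rho$, and $\min\{H,Q\}/\ell\le\lambda^2$. Thus $\kappa\le2\log\lambda+1$, and the bound follows. ∎

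We record four consequences.

*The memory needed for polynomial cost.* Let $K=2$ and $d=\lceil\log^2S\rceil$. If $H/\log S\to\infty$, polynomially many calls require $B=S^{1-o(1)}$. If $2^{\sqrt{\log S}}\le H\le S/2$, polynomially many calls suffice if and only if $B\ge S/2^{O(\sqrt{\log S})}$.

*The curse of dimensionality can return in full.* In Theorem 3.1 take $K=2$, $k=\ell$, the least permitted $H$, and $B=2^{j\ell}$ for a large constant $j$. Then $S=O(2^{(j+5)\ell})$, while both $|X|$ and $T_0$ are $2^{\ell^2\pm O(\ell)}$. So for each fixed $\delta>0$ there are MDPs with only $S=2^{O(\sqrt{\log|X|})}$ reachable states on which $S^{1-\delta}$ bits force $|X|^{1-o(1)}$ calls.

*Fixed horizons.* Take $\ell=1$, $B=\lfloor K/16\rfloor$, and $H=2^k+3$, and let $K$ grow. Theorem 3.1 gives $\Omega(S(S/B)^{k/2})$ calls. Together with Proposition 2.1, this places the optimal exponent of $S/B$ between $\frac12\log H-O(1)$ and $\log H+O(1)$.

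*On-line control.* Count real transitions as calls. By Theorem 3.1(b), a controller with $B$ bits that makes $T$ calls during an episode earns at most $T/T_0+r^{-2}$ on average, against an optimal value of 1. This applies in particular to receding horizon control.

## 4 Comparison with Stochastic Transitions

Proposition 2.1 relies on deterministic transitions. With random transitions, the usual ways of adding memory to AMS leave its cost exponential.

A *table algorithm with $b$ slots* stores at most $b$ states. Each call is made at $x_0$ or at a stored state, and the returned state overwrites a slot chosen by the algorithm. The algorithm observes the rewards and which slots hold equal states, but not the encodings of the states. Its other memory and its computation are unlimited.

AMS is a table algorithm with $H$ slots, and the polynomial method of Section 2.1 is one with $S+1$ slots. The class also contains UCT (Kocsis and Szepesvári 2006) with a transposition table, under any replacement rule based on visit counts, depths or value estimates.

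For deterministic MDPs, two slots give polynomial cost: one records an action sequence for each state and compares states by replaying these sequences. The following bound is therefore due to the randomness of the transitions.

**Theorem 4.1** *For all $H\ge3$ and $b\ge1$ there are two MDPs with horizon $H$, $O(H^6)$ actions, and $O(bH^{12})$ states, whose optimal values are $1$ and at most $1/4$, respectively. Every table algorithm with $b$ slots and fewer than $2^{H-3}$ calls has the same output distribution on both.*

**Proof of Theorem 4.1:**

Put $h=H-2$. Let $F$ be a field whose order is a power of 2, with $24h<|F|\le48h$, and put $\Delta=|F|-1$. Let $n$ be a power of 2 with $14b\le n<28b$, and put $W=16\Delta^4n$. We need a standard expansion property.

**Lemma 4.1** *There is a bipartite multigraph with $W$ nodes on each side and $\Delta$ edges leaving each left node, having the following property. For every set $U$ of at most $n$ left nodes, at most $4|U|$ of the edges leaving $U$ share their head with another edge leaving $U$.*

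**Proof of Lemma 4.1:**

Choose the heads independently and uniformly. If the property fails for a set of size $p$, at least $2p$ of its edges repeat an earlier head. The probability of any failure is at most
$$\sum_{p=1}^n\binom Wp\binom{\Delta p}{2p}\Big(\frac{\Delta p}W\Big)^{2p}\le\sum_{p=1}^n\Big(\frac{e^3\Delta^4p}{4W}\Big)^p\le\sum_{p\ge1}\Big(\frac{e^3}{64}\Big)^p<1 .$$
This proves Lemma 4.1. ∎

*The MDPs.* Take layers $0,\dots,h$ of $W$ nodes each, and join consecutive layers by this graph. Label the edges leaving a node $v$ by $c\in F\setminus\{0\}$, and write $v_c$ for their heads. Let $\mathcal P$ be the space of polynomials over $F$ of degree at most 6.

The states are $x_0$, $\bot$, and the pairs $(v,f)$ with $v$ a node and $f\in\mathcal P$. The actions are the polynomials $a\in\mathcal P$ with $a(0)=0$. Fix a node $v^0$ in layer 0. For $\theta\in\{0,1\}$, define the transitions and rewards as follows.

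- From $x_0$, every action leads to $(v^0,f)$, with $f$ uniform subject to $f(0)=\theta$.
- From $(v,f)$ before the last layer, action $a$ draws $c\ne0$ uniformly. It leads to $(v_c,f')$, with $f'$ uniform subject to $f'(0)=f(c)+a(c)$.
- In the last layer, the reward is 1 if $f(0)=0$, and the next state is $\bot$. All other rewards are zero.

There are $|F|^6$ actions and $2+(h+1)W|F|^7=O(bH^{12})$ states. If $\theta=0$, the policy $a=-f$ earns 1. If $f(0)\ne0$, then $f+a$ has at most six roots, whatever the action. So for $\theta=1$ the value is at most $6h/\Delta\le1/4$.

*A linear system.* Fix the algorithm's random string. We also reveal to it the node of every returned state and every label $c$ drawn. Fix a transcript of $T$ calls that has positive probability for at least one value of $\theta$.

Let $Z_i$ be the set of nodes represented in the slots after call $i$, so $|Z_i|\le b$ and $Z_0=\emptyset$. A *spell* of a node $v$ is a maximal interval of indices $i$ with $v\in Z_i$.

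Give each spell $s$ an unknown polynomial $\tau_s\in\mathcal P$, except that $\tau_s=0$ for nodes in the last layer. A call $i$ that arrives at a node contributes one equation. Let $s'$ be the spell of that node containing $i$. The equation is
$$\begin{aligned}\tau_{s'}(0)&=1&&\text{if the call is made at }x_0,\\ \tau_{s'}(0)-\tau_s(c)&=0&&\text{if it follows edge }c\text{ from a node whose spell }s\text{ contains }i-1.\end{aligned}\tag{4}$$

Suppose that (4) has a solution. Add $\tau_s$ to the polynomial of every state returned during spell $s$. By (4), this maps histories that are possible for $\theta=0$ to histories that are possible for $\theta=1$, and subtraction reverses the map.

The map preserves rewards, since $\tau_s=0$ in the last layer. It preserves all comparisons, since states of one node that are stored simultaneously receive the same shift. It preserves probabilities, since all draws are uniform. Hence the transcript is equally likely under both MDPs.

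It remains to show that (4) can be unsolvable only if $T\ge2^{h-1}$.

*An unsolvable system is long.* If (4) has no solution, there are multipliers $\mu_i\in F$ for which the left sides sum to the zero functional and the right sides do not sum to zero. For an interval $I$ of calls, define:

- $\mathrm{in}_I(v)$, the sum of $\mu_i$ over calls in $I$ arriving at $v$;
- $\mathrm{out}_I(v,c)$, the sum of $\mu_i$ over calls in $I$ leaving $v$ along edge $c$.

Let $I=(i_1,i_2]$, and let $v\notin Z_{i_1}\cup Z_{i_2}$ be a node before the last layer. The calls in $I$ that involve $v$ are exactly those attached to its spells between $i_1$ and $i_2$. The unknown of each such spell cancels in the weighted sum. Adding over these spells gives
$$\mathrm{in}_I(v)\,\tau(0)=\sum_{c\ne0}\mathrm{out}_I(v,c)\,\tau(c)\qquad\text{for all }\tau\in\mathcal P.\tag{5}$$

For the full interval $I_*=(0,T]$, equation (5) holds at every node before the last layer, with no exceptions. Evaluations at any seven distinct points are linearly independent on $\mathcal P$. So if some coefficient in (5) is nonzero, at least eight are, and at least seven of these are values $\mathrm{out}_I(v,c)$.

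Let $N_t(I)$ count the nodes $v$ of layer $t$ with $\mathrm{out}_I(v,c)\ne0$ for some $c$. Adding one call to $I$ changes $N_t(I)$ by at most 1. Also, $N_t(I_1\cup I_2)\le N_t(I_1)+N_t(I_2)$ for disjoint adjacent intervals.

Suppose that $t\le h-2$ and $N_t(I)=p\le n$. Let $\beta_t$ be the number of nodes of layer $t$ at which (5) fails, so that $\beta_t+\beta_{t+1}\le2b$. At least $7(p-\beta_t)$ edges leaving layer $t$ have a nonzero sum. By Lemma 4.1, all but $4p$ of them are the only such edge into their head. These heads have $\mathrm{in}_I\ne0$, and each one at which (5) holds is counted by $N_{t+1}(I)$. Therefore
$$N_{t+1}(I)\ge3p-7(\beta_t+\beta_{t+1})\ge3p-14b.\tag{6}$$

We claim that, for $t\le h-1$,
$$N_t(I)\ge n\quad\Longrightarrow\quad|I|\ge n\,2^{h-1-t}.\tag{7}$$

For $t=h-1$, this follows from $N_t(I)\le|I|$. For smaller $t$, shorten $I$ until $N_t(I)=n$. Then (6) gives $N_{t+1}(I)\ge2n$. Split $I$ after its shortest initial part with $N_{t+1}=n$. By subadditivity, the remainder has $N_{t+1}\ge n$ as well. Induction applied to both parts proves (7).

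Finally, consider $I_*$. The right sides of (4) have a nonzero weighted sum, so $\mathrm{in}_{I_*}(v^0)\ne0$ and $N_0(I_*)\ge1$. All $\beta_t$ vanish for this interval. By (6), $N_t(I_*)$ at least doubles from layer to layer while it is below $n$.

If it never reaches $n$, then $T\ge N_{h-1}(I_*)\ge2^{h-1}$. Otherwise it first reaches $n$ at a layer $t$ with $2^t\le n$, because $n$ is a power of 2. Then (7) again gives $T\ge2^{h-1}$. This completes the proof of Theorem 4.1. ∎

Spelling the actions in binary gives two-action MDPs with horizon $O(h\log h)$ and $O(bh^{18})$ states. A table algorithm for these can be simulated on the original MDPs with the same number of slots. The lower bound for two actions is therefore $2^{\Omega(H/\log H)}$.

It is natural to ask whether Theorem 4.1 extends to arbitrary algorithms with small memory. Such an extension would settle a major open problem in complexity theory, as we now show. Recall that $\mathrm P\subseteq\mathrm{L/poly}$ means that every polynomial-time predicate has branching programs of polynomial size.

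**Proposition 4.1** *Assume $\mathrm P\subseteq\mathrm{L/poly}$. In the notation of Section 2.2, stochastic MDPs of reachable size at most $S$ can be solved with $O(db\log(2Q))$ bits and $(SKd)^{O(1)}(2Q)^{\lceil\log\min\{H,Q\}\rceil}$ calls.*

**Proof of Proposition 4.1:**

Let $\eta$ be a power of $1/2$ between $1/(32HS)$ and $1/(16HS)$, and draw $\xi$ uniformly from $[0,\eta)$. Before the last stage, round each transition probability $p$ to
$$\tilde p=\eta\max\{0,\lfloor(p-\xi)/\eta\rfloor\},$$
and send the lost mass to $\bot$. The optimal value changes by at most $2\eta SH\le1/8$.

With probability at least $0.9$, none of the at most $S^2K$ relevant probabilities lies within $\eta/(20S^2K)$ of a jump of the rounding map. On this event, Hoeffding's inequality lets us compute any $\tilde p$ with polynomially many calls, $O(d)$ bits, and exponentially small failure probability. By sampling successors and keeping the least one above a cursor, we can likewise list those with $\tilde p>0$ in order.

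Treat these successors as the actions of a deterministic system. Repeated runs of the algorithm of Proposition 2.1, with $\ell=1$ and a cursor, find the $i$th smallest reachable state at any stage. Thus any bit of the rounded MDP's table can be recomputed on demand within the stated bounds.

Its optimal value, to within $1/8$, is a polynomial-time function of that table. By the assumption, it can be computed with polynomially many reads and $O(\log(SKd))=O(d)$ further bits. A union bound over the subroutine calls finishes the proof. ∎

## 5 Concluding Remarks

To our knowledge, Theorem 3.1 is the first superpolynomial lower bound, valid for all algorithms with bounded memory, for planning in MDPs with few reachable states. Earlier lower bounds for planning, such as those of Kearns, Mansour, and Ng (2002) and Weisz, Amortila, and Szepesvári (2021), do not restrict memory and use exponentially large models. Memory lower bounds are known for other problems, including parity learning (Raz 2016) and convex feasibility (Yu and Blanchard 2026).

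The closest work is that of Edmonds, Poon, and Achlioptas (1999) on directed connectivity. They consider a strengthening of the pebble automata of Cook and Rackoff (1980), which access a vertex only by moving a pebble to it. For $n$ vertices and space $B\le n^{1-\delta}$, they prove time $2^{\Omega(\log^2(n/B))}$. For larger space their exponent loses a factor $\log\log n$.

The idea of a recursive graph that forces repeated work is already in their paper, and the union bound over memory contents is the method of Borodin and Cook (1982). Theorem 3.2 removes the restriction on the algorithm, determines the dependence on the horizon, and has no $\log\log$ loss. In exchange, the nominal state space must be larger than the reachable set, as is usual for simulation models.

The proof of Theorem 4.1 combines three known ideas. Checking a polynomial at a random point comes from Lund, Fortnow, Karloff, and Nisan (1992). Undetectable local shifts come from Cai, Fürer, and Immerman (1992). The layer-by-layer doubling resembles trade-offs for pebbling (Lengauer and Tarjan 1982) and resolution (Ben-Sasson and Nordström 2011). A model with equality comparisons also appears in Chakrabarti and Chen (2017), where the trade-off is polynomial.

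The normalization $R_{\max}\le1/H$ used for AMS does not affect the conclusions. Spreading our unit reward over $H$ further stages, at $1/(2H)$ per stage, doubles the horizon and halves the values. The lower bounds then hold for accuracy $1/8$.

Two questions remain open. For deterministic systems with a fixed horizon, the exponents of $S/B$ in our bounds differ by a factor of about two. For stochastic systems, the exponential bound is proved only for table algorithms. For arbitrary algorithms we have the quasi-polynomial bound of Section 3, and by Proposition 4.1 a bound beyond quasi-polynomial would prove $\mathrm P\not\subseteq\mathrm{L/poly}$.
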